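# A penalty proof of the sensitivity theorem for two-level value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zemkoho showed that the two-level value function of a bilevel program with Lipschitzian data is locally Lipschitz continuous, and estimated its basic subdifferential. His assumptions are attainment of the minima, inner semicompactness of the solution map, two calmness conditions and two qualification conditions. We prove this theorem, under the same assumptions, by applying one exact penalty lemma to each level. No coderivatives or earlier results on marginal functions are used. We also show that a single lower-level solution suffices in the estimate, and we recover the corresponding optimistic and pessimistic optimality conditions.

**Keywords.** bilevel programming, two-level value function, exact penalization, calmness, optimality conditions

**AMS subject classifications.** 49J52, 49K40, 90C26, 90C31

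## 1. Introduction

The optimistic bilevel program is the problem

$$
(P_o)\quad\left\{\begin{array}{ll}
\text{minimize} & \varphi_o(x)\ \text{ subject to }\ x\in X:=\Omega_1\cap\psi_1^{-1}(\Lambda_1)\\
\text{where} & \varphi_o(x):=\min_y\{F(x,y)\mid y\in S(x)\}\\
& S(x):=\{y\in K(x)\mid f(x,y)\le\varphi(x)\}\\
& \varphi(x):=\min_y\{f(x,y)\mid y\in K(x)\}\\
& K(x):=\{y\mid (x,y)\in\Omega_2\cap\psi_2^{-1}(\Lambda_2)\}.
\end{array}\right.
$$

Here $x\in\mathbb R^n$ and $y\in\mathbb R^m$, the sets $\Omega_i,\Lambda_i$ are closed, and $F,f,\psi_1,\psi_2$ are continuous. We call $\varphi_o$ the two-level value function, and write

$$S_o(x):=\{y\in S(x)\mid F(x,y)=\varphi_o(x)\}.$$

A minimum over the empty set is $+\infty$. For $x$ near the reference point $\bar x$, the other minima are understood to be attained:

$$K(x)\ne\emptyset\ \Longrightarrow\ S_o(x)\neq\emptyset. \tag{1.1}$$

This convention is implicit in [14] and cannot be omitted (Remark 3.4). We do not assume that $K(x)$ is nonempty for $x\ne\bar x$.

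Dempe, Mordukhovich and Zemkoho [5] studied $\varphi_o$ for smooth data. For Lipschitzian data and operator constraints, the main result is Zemkoho's [14, Theorem 3.2], which also appears as [6, Theorem 3.2]. The proof in [6, 14], the only one we know, passes through the coderivatives of $K$ and $S$. At each of the two levels it invokes four results:

- the normal cone estimate under calmness [7, Theorem 4.1];
- the coderivative criterion for the Lipschitz-like property [9];
- the Lipschitz continuity theorem for marginal functions [10, Theorem 5.2];
- a subgradient formula for marginal functions, see [11, Theorem 7].

Our proof needs none of the four. Calmness allows us to replace the constraints by a Lipschitz penalty term with an explicit weight. Fermat's rule then gives one inclusion, (3.5) below, and both conclusions are limits of it. For bounded subgradients, the limit is the subdifferential estimate. A failure of Lipschitz continuity produces unbounded subgradients, and the rescaled limit contradicts the qualification condition. The only calculus needed is that of locally Lipschitz functions.

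The individual devices are known, and our contribution is the shorter route to the theorem. Exact penalization is due to Clarke [4], and Ye and Zhu [13] used $f-\varphi$ as a penalty term. Calculus based on calmness and distance estimates is developed in [7, 8], and multiplier bounds under calmness are discussed in [2]. The Lipschitz argument uses the Pasch–Hausdorff envelope [12, Example 9.11] and parallels the subgradient criterion [12, Theorem 9.13]. Related results for one-level value functions are given in [1, 3].

Section 2 collects the tools. Section 3 proves the theorem and derives optimality conditions for $(P_o)$. Section 4 treats the pessimistic problem.

## 2. Tools from variational analysis

Norms are Euclidean, $\mathbb B$ is the closed unit ball, $d_C$ is the distance to a set $C$, and $N_C$ is its basic (limiting) normal cone. Let $g$ be Lipschitz near $z$. A vector $\xi$ belongs to the Fréchet subdifferential $\widehat\partial g(z)$ if, for every $\varepsilon>0$, the point $z$ locally minimizes $g-\langle\xi,\cdot\rangle+\varepsilon\|\cdot-z\|$. The basic subdifferential $\partial g(z)$ consists of the limits of vectors $\xi_k\in\widehat\partial g(z_k)$ with $z_k\to z$.

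It follows from these definitions that:

- $\partial g$ has closed graph near $z$ and is bounded there by the Lipschitz constant;
- $\partial(rg)=r\partial g$ for $r\ge0$;
- $0\in\partial g(z)$ if $z$ is a local minimizer (Fermat's rule).

We use three textbook rules. For $g,g_1,g_2,\psi$ Lipschitz near $z$ and a closed set $\Lambda\ni\psi(z)$,

$$\partial(g_1+g_2)(z)\subseteq\partial g_1(z)+\partial g_2(z), \tag{2.1}$$

$$\partial(d_\Lambda\circ\psi)(z)\subseteq\bigcup_{u\in N_\Lambda(\psi(z))}\partial\langle u,\psi\rangle(z), \tag{2.2}$$

$$\partial(-g)(z)\subseteq-\operatorname{co}\partial g(z). \tag{2.3}$$

For (2.1) see [12, Corollary 10.9], and for (2.2) see [12, Theorem 10.49 and Example 8.53]. Inclusion (2.3) follows from the symmetry of Clarke's subdifferential $\operatorname{co}\partial g$; see [4, Proposition 2.3.1] and [9, Theorem 3.57].

A set-valued mapping $\Psi$ with $\Psi(\bar x)\neq\emptyset$ is *inner semicompact* at $\bar x$ if, whenever $x_k\to\bar x$ and $\Psi(x_k)\ne\emptyset$, some sequence $y_k\in\Psi(x_k)$ has a convergent subsequence. In that case there are a closed ball $U$ centered at $\bar x$ and a compact set $Y$ such that

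$$x\in U,\ \Psi(x)\ne\emptyset\ \Longrightarrow\ \Psi(x)\cap Y\ne\emptyset. \tag{2.4}$$

Otherwise we could find $x_k\to\bar x$ with $\Psi(x_k)$ nonempty and disjoint from $k\mathbb B$.

A mapping $\Phi$ is *calm* at $(0,\bar z)\in\operatorname{gph}\Phi$ if there is $\kappa_0>0$ such that $d_{\Phi(0)}(z)\le\kappa_0\|u\|$ for all $(u,z)\in\operatorname{gph}\Phi$ near $(0,\bar z)$.

The next two facts are standard. We include their proofs.

**Lemma 2.1** (exact penalization). *Let $z$ locally minimize $g$ on a set $C$ that is closed near $z$. Suppose that $g$ is $L$-Lipschitz near $z$, that $\rho(z)=0$, and that $d_C\le\kappa\rho$ near $z$. Then $z$ is an unconstrained local minimizer of $g+\kappa L\rho$.*

*Proof.* For $w$ near $z$, let $w'$ be a point of $C$ nearest to $w$. Then $\|w'-z\|\le2\|w-z\|$, so
$$g(w)+\kappa L\rho(w)\ge g(w)+L\|w-w'\|\ge g(w')\ge g(z).\qquad\square$$

**Lemma 2.2** (calmness gives an error bound). *Let $\Phi(u):=\{z\in\Omega\mid\psi(z)+u\in\Lambda\}$, where $\Omega,\Lambda$ are closed and $\psi$ is Lipschitz near $\bar z$. If $\Phi$ is calm at $(0,\bar z)$, then for some $\kappa>0$,*
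$$d_{\Phi(0)}\le\kappa\,(d_\Omega+d_\Lambda\circ\psi)\quad\text{near }\bar z.$$

*Proof.* Let $z'$ be a point of $\Omega$ nearest to $z$, and let $\psi(z')+u$ be a point of $\Lambda$ nearest to $\psi(z')$. Then $z'\in\Phi(u)$, and $(u,z')\to(0,\bar z)$ as $z\to\bar z$. If $\ell$ is a Lipschitz constant of $\psi$, then for $z$ near $\bar z$,
$$d_{\Phi(0)}(z)\le d_\Omega(z)+\kappa_0\|u\|\le d_\Omega(z)+\kappa_0\big(d_\Lambda(\psi(z))+\ell\, d_\Omega(z)\big).\qquad\square$$

## 3. The optimistic bilevel programming problem

As in [14], the calmness assumptions concern the mappings

$$
\begin{aligned}
\Phi^X(u)&:=\{x\in\Omega_1\mid\psi_1(x)+u\in\Lambda_1\},\\
\Phi^K(u)&:=\{(x,y)\in\Omega_2\mid\psi_2(x,y)+u\in\Lambda_2\},\\
\Phi^S(u)&:=\{(x,y)\in\operatorname{gph}K\mid f(x,y)-\varphi(x)+u\le0\}.
\end{aligned}\tag{3.1}
$$

For $y\in S(\bar x)$, define the cone

$$\mathcal N(y):=\bigcup_{u\in N_{\Lambda_2}(\psi_2(\bar x,y))}\big(\partial\langle u,\psi_2\rangle(\bar x,y)+N_{\Omega_2}(\bar x,y)\big).$$

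The two qualification conditions of [14] then read

$$(x^*,0)\in\mathcal N(y)\ \Longrightarrow\ x^*=0, \tag{3.2}$$

$$(x^*,0)\in r\partial(f-\varphi)(\bar x,y)+\mathcal N(y),\ r\ge0\ \Longrightarrow\ x^*=0. \tag{3.3}$$

Condition (3.3) will be used only after $\varphi$ has been shown to be Lipschitz near $\bar x$.

Both levels are instances of the following lemma.

**Lemma 3.1** (sensitivity analysis under an error bound). *Let $C\subseteq\mathbb R^n\times\mathbb R^m$ and let $h:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous. Put*
$$\mu(x):=\inf_y\{h(x,y)\mid(x,y)\in C\},$$
*and let $M(x)$ be the set of minimizers, with $M(\bar x)\ne\emptyset$. Assume:*

(a) *There are a closed ball $U$ centered at $\bar x$ and a compact set $Y$ such that $C\cap(U\times\mathbb R^m)$ is closed and $M(x)\cap Y\ne\emptyset$ whenever $x\in U$ and $\mu(x)<\infty$.*

(b) *A function $\rho$ vanishes on $C$. Near each $(\bar x,y)$ with $y\in M(\bar x)$, both $h$ and $\rho$ are Lipschitz and $d_C\le\kappa\rho$, where $\kappa>0$ may depend on $y$.*

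(c) *If $y\in M(\bar x)$ and $(x^*,0)\in\partial\rho(\bar x,y)$, then $x^*=0$.*

*Then $\mu$ is finite and Lipschitz near $\bar x$. For each $x^*\in\partial\mu(\bar x)$ there are $y\in M(\bar x)$ and $\lambda\ge0$ with*

$$(x^*,0)\in\partial h(\bar x,y)+\lambda\,\partial\rho(\bar x,y). \tag{3.4}$$

*Proof.* The set $D:=C\cap(U\times Y)$ is nonempty and compact.

*Step 1: the penalty inclusion.* Suppose that $z_k=(x_k,y_k)\in D$ satisfies $x_k\to\bar x$ and $\limsup h(z_k)\le\mu(\bar x)$. Suppose also that $z_k$ locally minimizes $h(x,y)+\theta_k(x)$ on $C$, where $\theta_k$ is $L_k$-Lipschitz.

Along a subsequence, $z_k\to\bar z=(\bar x,y)\in D$. Since $h(\bar z)\le\mu(\bar x)$, we have $y\in M(\bar x)$. Take $\kappa$ from (b), and let $\ell$ be a Lipschitz constant of $h$ near $\bar z$. By Lemma 2.1, for large $k$ the point $z_k$ locally minimizes $h+\theta_k+\kappa(\ell+L_k)\rho$. Fermat's rule and (2.1) give $\xi_k\in-\partial\theta_k(x_k)$ with

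$$(\xi_k,0)\in\partial h(z_k)+\kappa(\ell+L_k)\,\partial\rho(z_k). \tag{3.5}$$

*Step 2: Lipschitz continuity.* We claim that for some $k$ with $\bar x+k^{-2}\mathbb B\subseteq U$,

$$\mu(b)\le\min_{(x,y)\in D}\big\{h(x,y)+k\|x-b\|\big\}\quad\text{for all }b\in\bar x+k^{-2}\mathbb B. \tag{3.6}$$

By (a), this gives $-\infty<\mu(b)\le\mu(x)+k\|x-b\|$ for all $x\in U$. Hence $\mu$ is finite on $\bar x+k^{-2}\mathbb B$ (take $x=\bar x$) and $k$-Lipschitz there.

Suppose that, for every large $k$, (3.6) fails at some $b_k$. Let $z_k=(x_k,y_k)$ attain the minimum for $b=b_k$. Then $x_k\ne b_k$, since otherwise $\mu(b_k)\le h(z_k)$ and (3.6) would hold at $b_k$. Comparison with a point of $\{\bar x\}\times(M(\bar x)\cap Y)$ yields

$$h(z_k)+k\|x_k-b_k\|\le\mu(\bar x)+1/k.$$

As $h$ is bounded on $D$, we get $x_k\to\bar x$ and $\limsup h(z_k)\le\mu(\bar x)$.

Put $\theta_k:=k\|\cdot-b_k\|$. By (a), $z_k$ minimizes $h+\theta_k$ on all of $C\cap(U\times\mathbb R^m)$, and hence locally on $C$ for large $k$. So Step 1 applies with $L_k=k$, and $\|\xi_k\|=k$ because $x_k\ne b_k$. Divide (3.5) by $\kappa(\ell+k)$ and pass to the limit along a subsequence. This gives $(e,0)\in\partial\rho(\bar z)$ with $\|e\|=1/\kappa$, contradicting (c).

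*Step 3: the estimate.* Let $x^*\in\partial\mu(\bar x)$. Choose $x_k\to\bar x$ and $x_k^*\in\widehat\partial\mu(x_k)$ with $x_k^*\to x^*$, and then choose $y_k\in M(x_k)\cap Y$. For $z_k:=(x_k,y_k)$ we have $h(z_k)=\mu(x_k)\to\mu(\bar x)$. Put

$$\theta_k:=-\langle x_k^*,\cdot\rangle+\tfrac1k\|\cdot-x_k\|.$$

Then $x_k$ locally minimizes $\mu+\theta_k$, so $z_k$ locally minimizes $h+\theta_k$ on $C$. Step 1 applies with $L_k=\|x_k^*\|+1/k$, and $\|\xi_k-x_k^*\|\le1/k$. The subgradients in (3.5) are bounded, so a subsequential limit gives (3.4) with $\lambda=\kappa(\ell+\|x^*\|)$. $\square$

We now prove the main theorem. Writing out the cones $\mathcal N(y)$ and $\mathcal N(y_s)$ in its conclusion gives exactly the estimate of [14, Theorem 3.2].

**Theorem 3.2** (sensitivity analysis of the two-level value function). *In the setting of Section 1, let $S_o$ be inner semicompact at $\bar x$. Assume:*

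(A1) *For each $y\in S(\bar x)$, the functions $f$ and $\psi_2$ are Lipschitz near $(\bar x,y)$, the mapping $\Phi^K$ is calm at $(0,\bar x,y)$, and (3.2) holds.*

(A2) *For each $y\in S_o(\bar x)$, the function $F$ is Lipschitz near $(\bar x,y)$, the mapping $\Phi^S$ is calm at $(0,\bar x,y)$, and (3.3) holds.*

*Then $\varphi_o$ is Lipschitz near $\bar x$. For each $x^*\in\partial\varphi_o(\bar x)$ there are $y\in S_o(\bar x)$, $r\ge0$, and $v_s,y_s,x_s^*$ for $s=1,\dots,n+1$, such that*

$$\Big(x^*+r\sum_{s=1}^{n+1}v_sx_s^*,\,0\Big)\in\partial F(\bar x,y)+r\partial f(\bar x,y)+\mathcal N(y), \tag{3.7}$$

$$y_s\in S(\bar x),\quad (x_s^*,0)\in\partial f(\bar x,y_s)+\mathcal N(y_s),\quad v_s\ge0,\quad\sum_{s=1}^{n+1}v_s=1. \tag{3.8}$$

*Proof.* By (1.1) and (2.4), there are $U$ and $Y$ such that $S_o(x)$, and hence $S(x)$, meets $Y$ whenever $x\in U$ and $K(x)\ne\emptyset$.

*Lower level.* Take
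$$C=\operatorname{gph}K,\qquad h=f,\qquad \rho=\rho_K:=d_{\Omega_2}+d_{\Lambda_2}\circ\psi_2.$$
Since $\operatorname{gph}K$ is closed, (a) holds. Lemma 2.2 and (A1) give (b). By (2.1) and (2.2), $\partial\rho_K(\bar x,y)\subseteq\mathcal N(y)$ for $y\in S(\bar x)$, so (3.2) gives (c). By Lemma 3.1, $\varphi$ is Lipschitz near $\bar x$ and

$$\partial\varphi(\bar x)\subseteq\bigcup_{y\in S(\bar x)}Z(y),\qquad Z(y):=\{\zeta\mid(\zeta,0)\in\partial f(\bar x,y)+\mathcal N(y)\}. \tag{3.9}$$

*Upper level.* Shrink $U$ so that $\varphi$ is Lipschitz on it, and take
$$C=\operatorname{gph}S,\qquad h=F,\qquad \rho=\rho_S:=\rho_K+\max\{f-\varphi,0\}.$$
Now $\operatorname{gph}S\cap(U\times\mathbb R^m)$ is closed, so (a) holds. Let $y\in S_o(\bar x)$. Apply Lemma 2.2 to $\Phi^S$, with $\Omega=\operatorname{gph}K$, $\psi=f-\varphi$ and $\Lambda=\mathbb R_-$. Together with the lower-level error bound, it gives

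$$d_{\operatorname{gph}S}\le\kappa'\big(d_{\operatorname{gph}K}+\max\{f-\varphi,0\}\big)\le\kappa\rho_S\quad\text{near }(\bar x,y)$$

for some $\kappa',\kappa>0$. Thus (b) holds. By (2.1) and (2.2),

$$\partial\rho_S(\bar x,y)\subseteq\bigcup_{r\ge0}\big(r\partial(f-\varphi)(\bar x,y)+\mathcal N(y)\big),$$

so (3.3) gives (c). By Lemma 3.1, $\varphi_o$ is Lipschitz near $\bar x$, and each $x^*\in\partial\varphi_o(\bar x)$ satisfies

$$(x^*,0)\in\partial F(\bar x,y)+r\partial(f-\varphi)(\bar x,y)+\mathcal N(y)$$

for some $y\in S_o(\bar x)$ and $r\ge0$.

Finally, (2.1) and (2.3) give $\zeta\in\operatorname{co}\partial\varphi(\bar x)$ with

$$(x^*+r\zeta,0)\in\partial F(\bar x,y)+r\partial f(\bar x,y)+\mathcal N(y).$$

By (3.9) and Carathéodory's theorem, $\zeta=\sum_{s=1}^{n+1} v_sx_s^*$ with data as in (3.8). $\square$

This completes the proof of the main theorem. One more use of Lemma 3.1 sharpens it.

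**Corollary 3.3** (one lower-level solution suffices). *Under the assumptions of Theorem 3.2, one can take $y_1=\dots=y_{n+1}=y$ in (3.7)–(3.8).*

*Proof.* Fix $y\in S_o(\bar x)$. Apply Lemma 3.1 with $C=\operatorname{gph}S$, $\rho=\rho_S$ and $h(x,y')=\|y'-y\|$, so that $\mu(x)=d_{S(x)}(y)$ and $M(\bar x)=\{y\}$. Conditions (b) and (c) were checked above. Condition (a) holds with a larger compact set, because for $x\in U$ the closed set $S(x)$ meets $Y$. Hence $d_{S(x)}(y)\to0$ as $x\to\bar x$.

Now return to the lower-level application of Lemma 3.1, with $Y$ enlarged to contain a neighborhood of $y$. In Step 3 we may choose $y_k\in S(x_k)$ with $y_k\to y$. This gives $\partial\varphi(\bar x)\subseteq Z(y)$, which we use in place of (3.9). $\square$

**Remark 3.4** (on the assumptions and the estimate). Both examples below have $n=m=1$, $\bar x=0$, $\Omega_2=\mathbb R^2$, $\psi_2\equiv0$ and $\Lambda_2=\mathbb R$. Thus $K\equiv\mathbb R$ and $\mathcal N\equiv\{0\}$.

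(i) *Attainment is needed.* Take $f=0$ and $F(x,y)=xy$, and read "min" as "inf". Then $S_o(x)=\emptyset$ for $x\ne0$, and every assumption except (1.1) holds. However, $\varphi_o(x)=-\infty$ for $x\ne0$.

(ii) *The convex combination is needed, even for single-valued $S$.* Take $F(x,y)=y$ and $f(x,y)=\big|y-|x|\big|-|x|$. Then $S(x)=\{|x|\}$, $\varphi_o(x)=|x|$ and $f-\varphi=\big|y-|x|\big|$. The calmness conditions are immediate. By (2.2), every $(a,b)\in\partial(f-\varphi)(0,0)$ has $|a|\le|b|$, so (3.3) holds.

Since $f$ is the minimum of the two convex functions $\max\{y\pm2x,-y\}$, every $(a,b)\in\partial f(0,0)$ has $|a|=1+b$. Hence $Z(0)\subseteq\{-1,1\}$. For $x^*=0\in\partial\varphi_o(0)$ and $\zeta=\sum_s v_sx_s^*$, inclusion (3.7) forces $r>0$ and $(\zeta,-1/r)\in\partial f(0,0)$. So $|\zeta|<1$, and $\zeta\notin Z(0)$.

**Corollary 3.5** (optimality conditions for the optimistic problem). *Let $\bar x$ be a local solution of $(P_o)$ at which the assumptions of Theorem 3.2 hold. Let $\psi_1$ be Lipschitz near $\bar x$ and let $\Phi^X$ be calm at $(0,\bar x)$. Then there are $\alpha\in N_{\Lambda_1}(\psi_1(\bar x))$ and $x^*$ with*

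$$-x^*\in\partial\langle\alpha,\psi_1\rangle(\bar x)+N_{\Omega_1}(\bar x) \tag{3.10}$$

*such that (3.7)–(3.8) hold for some $y\in S_o(\bar x)$ and $r\ge0$, with all $y_s=y$.*

*Proof.* By Lemmas 2.1 and 2.2, $\bar x$ locally minimizes $\varphi_o+\lambda(d_{\Omega_1}+d_{\Lambda_1}\circ\psi_1)$ for some $\lambda\ge0$. Fermat's rule, (2.1) and (2.2) give $x^*\in\partial\varphi_o(\bar x)$ satisfying (3.10). Now apply Corollary 3.3. $\square$

**Remark 3.6** (comparison with previous work). Corollary 3.5 contains [14, Corollary 3.7(i)]. In Theorem 3.2 of [6, 14], the points $y_s$ range over $S(\bar x)$. A single point is obtained there in separate results, under full convexity or inner semicontinuity of $S_o$; we do not treat those variants. Corollary 3.3 could also be derived from the Lipschitz-like property of $S$ established in [6, 14].

## 4. The pessimistic bilevel programming problem

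The pessimistic problem $(P_p)$ is to minimize

$$\varphi_p(x):=\max_y\{F(x,y)\mid y\in S(x)\}$$

over $X$. Let $S_o^p(x)$ be the set of maximizers. The next result recovers [14, Theorem 4.1(i) and Corollary 4.2(i)].

**Corollary 4.1** (sensitivity analysis and optimality conditions for the pessimistic problem). *Let (1.1) and the assumptions of Theorem 3.2 hold with $-F$ and $S_o^p$ in place of $F$ and $S_o$.*

(i) *The function $\varphi_p$ is Lipschitz near $\bar x$. Each $x^*\in\partial\varphi_p(\bar x)$ can be written as $x^*=-\sum_{t=1}^{n+1}\eta_t\xi_t$, with $\eta_t\ge0$ and $\sum_t\eta_t=1$, where*

$$(\xi_t+r_t\zeta,0)\in\partial(-F)(\bar x,y^t)+r_t\partial f(\bar x,y^t)+\mathcal N(y^t),\qquad t=1,\dots,n+1. \tag{4.1}$$

*Here $y^t\in S_o^p(\bar x)$ and $r_t\ge0$, and $\zeta=\sum_sv_sx_s^*$ satisfies (3.8) and does not depend on $t$.*

(ii) *Suppose also that $\bar x$ is a local solution of $(P_p)$, that $\psi_1$ is Lipschitz near $\bar x$, and that $\Phi^X$ is calm at $(0,\bar x)$. Then some $x^*$ of this form satisfies (3.10) for some $\alpha\in N_{\Lambda_1}(\psi_1(\bar x))$.*

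*Proof.* Theorem 3.2 applies to $-\varphi_p$, so $\varphi_p$ is Lipschitz near $\bar x$. By (2.3) and Carathéodory's theorem, $x^*=-\sum_t\eta_t\xi_t'$ with convex weights $\eta_t$ and $\xi_t'\in\partial(-\varphi_p)(\bar x)$. By Theorem 3.2, each $\xi_t'$ satisfies (4.1) with its own vector $\zeta_t\in\operatorname{co}\bigcup_{y\in S(\bar x)}Z(y)$ in place of $\zeta$.

Let $\zeta$ be the average of the $\zeta_t$ with weights proportional to $\eta_tr_t$, or let $\zeta=\zeta_1$ if all these products vanish. Then $\zeta$ lies in the same convex set, so it has a representation (3.8). The vectors $\xi_t:=\xi_t'+r_t(\zeta_t-\zeta)$ satisfy (4.1), and $\sum_t\eta_t\xi_t=\sum_t\eta_t\xi_t'$. This proves (i). Assertion (ii) follows as in Corollary 3.5. $\square$
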